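\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\SPS}{\widehat{\Theta}}
\allowdisplaybreaks

\begin{document}

\title{Sign-Perturbed Sums on a Growing ARX Data Record:\\ The Limits of Exact Coverage and Almost Sure Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sign-Perturbed Sums (SPS) method uses $m-1$ random sign sequences to build a confidence region whose coverage is exact at each fixed sample size. We determine how much of its theory survives when the region is followed along one growing record. The setting is a stable, open-loop ARX system with a persistently exciting input, i.i.d.\ symmetric noise with eight moments, and a compact set of stable candidate models. First, let the experiment stop when the diameter of the region drops below $\varepsilon$, after a burn-in equal to a fixed fraction of the classical sample size. However the signs are reused or redrawn, independently of the noise, the lower limit of the coverage as $\varepsilon\to0$ is strictly below nominal, by at least a multiple of $m^{-2/3}$ for large $m$. Keeping the old signs attains this order, with a constant expressed through fractional Brownian motion of index $1/4$. Second, for fixed $m$ the region almost surely escapes infinitely often from every fixed multiple of the classical confidence ellipsoid. Hence the known asymptotic shape theorem cannot hold in its almost sure form. With a nondecreasing number $m_n$ of sums, almost sure convergence to that ellipsoid requires $m_n/\log\log n\to\infty$, and this suffices when the old signs are kept.
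\end{abstract}

\section{Introduction}

A confidence region tells the user of an identified model whether the data collected so far are enough. It is therefore natural to recompute the region as the data arrive, and to end the experiment once it is small. For the ellipsoids of asymptotic theory this practice is known to be harmless in the limit: as the tolerance tends to zero, the coverage at the stopping time tends to the nominal level \cite{ChowRobbins,GlynnWhitt}.

The \emph{Sign-Perturbed Sums} (SPS) method \cite{SPS} offers more than these ellipsoids at a fixed sample size. It ranks a reference sum among $m-1$ randomly perturbed copies, and obtains a region with \emph{exact} coverage under symmetric noise. For exogenous regressors, its asymptotic behaviour was studied in \cite{Weyer} and its sample complexity in \cite{Szentpeteri}. Car\`e, Weyer, Cs\'aji and Campi \cite{Care} treated autoregressive exogenous (ARX) systems. They state three results: the coverage is exact for each $n$; the regions shrink almost surely to the true parameter; and, as first $n$ and then $m$ tend to infinity, the regions lie almost surely in a vanishing enlargement of the classical ellipsoid. The second result ensures that any prescribed accuracy is eventually reached. One would like the first to remain true at that moment.

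In this paper we show that it does not, and we quantify the failure. To follow SPS in time, one must decide how the signs used with $n$ data points relate to those used with $n+1$. They may be kept, redrawn, partly refreshed or rearranged. Our lower bounds hold for \emph{every} such choice made independently of the noise, and they are matched by the simplest one, which keeps the old signs. We work under the assumptions of the shape theorem of \cite{Care}, with nonzero noise and an interior true parameter.
\begin{enumerate}
\item Suppose that the region is stopped when its diameter is at most $\varepsilon$, after a burn-in proportional to $\varepsilon^{-2}$. Then it is not even asymptotically valid. If the burn-in is shorter than the classical sample size, the smallest possible asymptotic loss of coverage has exact order $m^{-2/3}$. This is much larger than the spacing $1/m$ between the available confidence levels.
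\item For fixed $m$, the size of the region relative to the classical ellipsoid is almost surely unbounded. Thus the third result above, Theorem~3 of the extended version of \cite{Care}, needs to be read in probability. For a nondecreasing sequence $m_n\to\infty$, we find the smallest possible almost sure enlargement as a function of $\liminf m_n/\log\log n$.
\end{enumerate}

The closest earlier work on the first question comes from stochastic simulation. Glynn and Whitt \cite{GlynnWhitt} prove the validity of stopping rules when the scale estimate is strongly consistent. Dong and Glynn \cite{DongGlynn} treat scale estimates with a random limit, and derive the modified law at the stopping time; see also the recent subsampling approach of \cite{Blanchet}. So the principle that a random scale affects stopped coverage is not new, and formula \eqref{eq:formula} below is a limit of the same type. The new elements are the lower bound over all ways of carrying the signs forward, the exponent $2/3$ with its constant, and the almost sure threshold. The exponent reflects the fact, going back to Harris \cite{Harris} and established for empirical quantiles by Swanson \cite{Swanson}, that a ranked Brownian particle fluctuates locally like fractional Brownian motion of index $1/4$. Our localisation argument follows Kim and Pollard \cite{KimPollard}.

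\medskip
\noindent\emph{Structure of the paper}

\noindent Section~\ref{sec:setting} gives the setting, and Section~\ref{sec:construction} describes SPS on a growing record. Stopping is studied in Section~\ref{sec:stop} (Theorems~\ref{th:lower} and~\ref{th:nested}), and the almost sure shape in Section~\ref{sec:shape} (Theorem~\ref{th:shape}). Section~\ref{sec:examples} contains two examples and Section~\ref{sec:conclusions} some closing remarks. The proofs are in Appendix~\ref{app:proofs}, and the standard results they use are stated in Appendix~\ref{app:tools}.

\section{Problem Setting}\label{sec:setting}

\subsection{Data generating system and problem formulation}
We consider the system $A(z^{-1};\theta^*)Y_t=B(z^{-1};\theta^*)U_t+N_t$, where
\[
A(z^{-1};\theta)=1+\sum_{k=1}^{n_a}a_kz^{-k},\qquad B(z^{-1};\theta)=\sum_{k=1}^{n_b}b_kz^{-k},
\]
$\theta=[a_1,\dots,a_{n_a},b_1,\dots,b_{n_b}]^\T\in\mathbb R^d$, and all signals vanish for $t\le0$. Equivalently,
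\[
Y_t=\varphi_t^\T\theta^*+N_t,\qquad \varphi_t\triangleq[-Y_{t-1},\dots,-Y_{t-n_a},U_{t-1},\dots,U_{t-n_b}]^\T .
\]

\noindent\textbf{Aim:} Find the best guarantees on coverage and size that SPS can give when its regions for $n=1,2,\dots$ are computed from one and the same record.

\begin{assumption}[noise]\label{as:noise}
$\{N_t\}$ is i.i.d.\ and symmetric about zero, with $\sigma^2\triangleq\E[N_t^2]>0$ and $\E[N_t^8]<\infty$.
\end{assumption}

\begin{assumption}[identifiability]\label{as:input}
The orders are known, and $A$ and $B$ are coprime at $\theta^*$. The input is deterministic, persistently exciting of order $d$ in the sense of \cite{Care}, and $\sup_n\frac1n\sum_{t\le n}U_t^4<\infty$.
\end{assumption}

\begin{assumption}[stability]\label{as:stab}
$\theta^*$ is an interior point of a compact set $\Theta_c$ over which the filters $1/A$ and $B/A$ are uniformly stable.
\end{assumption}

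\subsection{Least squares and the classical ellipsoid}
Let $\hat N_t(\theta)\triangleq Y_t-\varphi_t^\T\theta$ and $R_n\triangleq\frac1n\sum_{t\le n}\varphi_t\varphi_t^\T$, and let $\hat\theta_n$ be the least-squares estimate. With probability one (w.p.1), $R_n$ tends to a deterministic matrix $R_*\succ0$ \cite[Lemma~3]{Care}. Put
\[
\mathcal E_n(x)\triangleq\{\theta:\ n(\theta-\hat\theta_n)^\T R_n(\theta-\hat\theta_n)\le\sigma^2x\}.
\]
We write $F$ and $f$ for the distribution function and the density of the $\chi^2_d$ law. For a level $p\in(0,1)$, we set $\mu\triangleq F^{-1}(p)$ and $q_m\triangleq\lfloor(1-p)m\rfloor$. The classical confidence ellipsoid is $\mathcal E_n(\mu)$.

\section{Construction of the Regions on a Growing Record}\label{sec:construction}

\subsection{SPS at a given sample size}
We recall the algorithm of \cite{Care}. Fix integers $m>q\ge1$ and i.i.d.\ random signs $\alpha_{i,t}$, $i\ge1$, each equal to $\pm1$ with probability $1/2$. Set $\alpha_{0,t}\triangleq1$. For a candidate $\theta$, simulate
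\[
A(z^{-1};\theta)\bar Y_{i,t}(\theta)=B(z^{-1};\theta)U_t+\alpha_{i,t}\hat N_t(\theta)
\]
from zero initial conditions. Let $\bar\varphi_{i,t}(\theta)$ be the regressor built from $\bar Y_{i}(\theta)$ in place of $Y$, and define
\begin{gather*}
H_{i,n}(\theta)\triangleq\sum_{t=1}^n\alpha_{i,t}\hat N_t(\theta)\bar\varphi_{i,t}(\theta),\qquad
R_{i,n}(\theta)\triangleq\frac1n\sum_{t=1}^n\bar\varphi_{i,t}(\theta)\bar\varphi_{i,t}(\theta)^\T,\\
Z_{i,n}(\theta)\triangleq\frac{1}{n\sigma^2}H_{i,n}(\theta)^\T R_{i,n}(\theta)^{-1}H_{i,n}(\theta),
\end{gather*}
with a pseudoinverse when needed. The region $\SPS_n$ consists of those $\theta\in\Theta_c$ for which $Z_{0,n}(\theta)$ is not among the $q$ largest of $Z_{0,n}(\theta),\dots,Z_{m-1,n}(\theta)$. Ties are broken at random. The factor $\sigma^2$ does not affect the ranking, and is included so that $\mathcal E_n(x)=\{Z_{0,n}\le x\}$. By \cite[Theorem~1]{Care},
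\begin{equation}\label{eq:exact}
\Prob\{\theta^*\in\SPS_n\}=1-q/m\qquad\text{for every }n .
\end{equation}

\subsection{Sign schedules}
The algorithm leaves open how the signs at different sample sizes are related.

\begin{definition}
A \emph{sign schedule} is a sequence of arrays $\alpha^{(n)}=\{\alpha^{(n)}_{i,t}:i\ge1,\ t\le n\}$, jointly independent of the noise, such that each array consists of i.i.d.\ random signs. The region $\SPS_n$ is built from $\alpha^{(n)}$. The schedule is \emph{nested} if $\alpha^{(n)}_{i,t}$ does not depend on $n$.
\end{definition}

The dependence between different arrays is arbitrary. Every schedule satisfies \eqref{eq:exact}.

\section{Coverage When the Region Becomes Small}\label{sec:stop}

Let $m$ and $q$ be fixed. For a tolerance $\varepsilon>0$ and a constant $\delta>0$, define
\begin{equation}\label{eq:tau}
T\triangleq\frac{4\sigma^2}{\lambda_{\min}(R_*)\,\varepsilon^2},\qquad
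\tau\triangleq\min\{n\ge\delta T:\ \diam\SPS_n\le\varepsilon\},
\end{equation}
where $\diam\emptyset=0$. The user only chooses a burn-in proportional to $\varepsilon^{-2}$; the quantity $T$ is a convenient unit for it. The classical ellipsoid reaches diameter $\varepsilon$ after about $\mu T$ samples, so $\delta<\mu$ is the case of practical interest. We shall see that $\tau<\infty$ w.p.1. The \emph{coverage loss} of a schedule is
\[
D\triangleq1-\frac qm-\liminf_{\varepsilon\to0}\Prob\{\theta^*\in\SPS_\tau\}.
\]
If the same rule is applied to $\mathcal E_n(\mu)$, then $\tau/T\to\max(\delta,\mu)$, and the coverage tends to $p$ by Lemma~\ref{le:bm}(a). No schedule gives SPS the corresponding property.

\subsection{A lower bound for all schedules}

\begin{theorem}[Unavoidable Loss]\label{th:lower}
Let Assumptions \ref{as:noise}--\ref{as:stab} hold.
\begin{enumerate}
\item[(a)] For all $m>q\ge1$ and $\delta>0$, there is $c_0=c_0(m,q,d,\delta)>0$ such that $D\ge c_0$ for every sign schedule.
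\item[(b)] Let $q=q_m$ and $0<\delta<\mu$. There are $c_1=c_1(d,p)>0$ and $m_0=m_0(d,p,\delta)$ such that
\[
D\ge c_1m^{-2/3}\qquad\text{for every }m\ge m_0\text{ and every sign schedule.}
\]
\end{enumerate}
\end{theorem}

The bounds apply to each system that satisfies the assumptions, including those with Gaussian noise.

\subsection{The nested schedule attains the order of the bound}
Let $W_1,W_2,\dots$ be independent standard Brownian motions in $\mathbb R^d$, and let $Q(t)$ be the $q$th largest of $\|W_1(t)\|^2,\dots,\|W_{m-1}(t)\|^2$. Let $B_{1/4}$ be fractional Brownian motion, that is, the continuous centred Gaussian process with $B_{1/4}(0)=0$ and $\E[(B_{1/4}(v)-B_{1/4}(v'))^2]=|v-v'|^{1/2}$.

\begin{theorem}[Loss with Nested Signs]\label{th:nested}
Let Assumptions \ref{as:noise}--\ref{as:stab} hold and let the schedule be nested. For all $m>q\ge1$ and $\delta>0$, the probability $\Prob\{\theta^*\in\SPS_\tau\}$ converges as $\varepsilon\to0$, and
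\begin{equation}\label{eq:formula}
D=\int_\delta^\infty f(y)\,\Prob\Big\{\min_{1\le v\le y/\delta}Q(v)\le y<Q(1)\Big\}\,dy .
\end{equation}
If $q=q_m$ and $0<\delta<\mu$, then
\begin{equation}\label{eq:constant}
\lim_{m\to\infty}m^{2/3}D=2\Big(\frac{f(\mu)}{\pi}\Big)^{1/3}\E\Big[\sup_{v\ge0}\big(B_{1/4}(v)-v\big)\Big]\in(0,\infty).
\end{equation}
\end{theorem}

The limit does not involve $\delta$. Even a burn-in of $99\%$ of the classical sample size leaves the leading term unchanged.

\subsection{Comment on the proofs}
For large $n$, the SPS region is close to $\mathcal E_n(V_n)$, where $V_n$ is an order statistic of the perturbed sums. The rule \eqref{eq:tau} tends to stop at a dip of $V_n$. When the record grows by a fraction $u$, the new noise moves $V_n$ by about $m^{-1/2}u^{1/4}$, while the stopping threshold moves by about $u$. The two balance at $u=m^{-2/3}$.

For a general schedule, $V_n$ need not have a functional limit, and it is not clear that $\tau$ is nearly independent of the estimation error. We obtain this independence from Marton's coupling inequality. Changing $O(\sqrt n)$ noise samples is enough to impose a given event on the reference sum, whereas such a change hardly affects any of the perturbed sums. A resampling argument then shows that no schedule can cancel the effect of the new noise.

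\section{Almost Sure Shape}\label{sec:shape}

The size of the SPS region on the scale of the classical ellipsoid is
\[
\rho_n\triangleq\inf\{x\ge0:\ \SPS_n\subseteq\mathcal E_n(x)\}.
\]
The function
\[
\mathcal I(x)\triangleq p\log\frac{p}{F(x)}+(1-p)\log\frac{1-p}{1-F(x)}
\]
increases from $0$ to $\infty$ on $[\mu,\infty)$. For $0<c<\infty$, let $x_c>\mu$ solve $c\,\mathcal I(x_c)=1$. Put $x_0\triangleq\infty$ and $x_\infty\triangleq\mu$.

\begin{theorem}[Pathwise Size]\label{th:shape}
Let Assumptions \ref{as:noise}--\ref{as:stab} hold.
\begin{enumerate}
\item[(a)] For fixed $m>q\ge1$ and every sign schedule, $\limsup_n\rho_n=\infty$ w.p.1.
\end{enumerate}
Next, let $\SPS_n$ be built with $m=m_n$ and $q=q_{m_n}$, where $m_n$ is deterministic, nondecreasing and tends to infinity. Put $c\triangleq\liminf_n m_n/\log\log n$.
\begin{enumerate}
\item[(b)] If $c<\infty$, then $\limsup_n\rho_n\ge x_c>\mu$ w.p.1, for every sign schedule.
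\item[(c)] For the nested schedule, $\limsup_n\rho_n=x_c$ w.p.1. If moreover $c=\infty$, then for each $\eta\in(0,\mu)$, w.p.1,
\[
\mathcal E_n(\mu-\eta)\subseteq\SPS_n\subseteq\mathcal E_n(\mu+\eta)\qquad\text{for all large }n .
\]
\end{enumerate}
\end{theorem}

Theorem~3 of the extended version of \cite{Care} asserts that $\SPS_n\subseteq\mathcal E_n(\mu+\varepsilon_{n,m}/\sigma^2)$ for random margins with $\lim_m\lim_n\varepsilon_{n,m}=0$ w.p.1. By part (a), any such margins satisfy $\limsup_n\varepsilon_{n,m}=\infty$ w.p.1, for every $m$ with $q_m\ge1$. The discrepancy arises in the final step of that proof, where a limit in distribution over $n$ is used as a pathwise limit. What the argument gives is
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\Prob\{\rho_n>\mu+\eta\}=0\qquad\text{for each }\eta>0,
\]
and our results are consistent with this. Parts (b) and (c) give the exact cost of an almost sure statement.

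\section{Two Examples}\label{sec:examples}

\paragraph{One nested sign sequence.}
Take $m=2$ and $q=1$, so that the coverage is $1/2$ at every $n$. By \eqref{eq:formula} and monotone convergence, as $\delta\downarrow0$ the limiting stopped coverage tends to
\[
\int_0^\infty f(y)\,\Prob\Big\{\inf_{v\ge1}\|W_1(v)\|^2>y\Big\}\,dy .
\]
For $d\le2$, this is \emph{zero} by recurrence. For $d\ge3$, given $\|W_1(1)\|^2=z$, the infimum is at most $y<z$ with probability $(y/z)^{(d-2)/2}$. It is therefore $\chi^2_{d-2}$ distributed. The coverage is then $\frac12-\frac1\pi$ for $d=3$ and $\frac14$ for $d=4$.

\paragraph{Fresh signs at each step.}
Suppose that the arrays $\alpha^{(n)}$ are independent, as happens when the whole algorithm is simply rerun after each observation. Then, for every fixed $m$ and $q$,
\begin{equation}\label{eq:fresh}
\limsup_{\varepsilon\to0}\Prob\{\theta^*\in\SPS_\tau\}\le F(\delta),
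\end{equation}
see Appendix~\ref{app:fresh}. For $d=2$, $p=0.95$ and $\delta=\mu/2$, this bound is $1-\sqrt{0.05}<0.78$, however large $m$ is.

\section{Concluding Remarks and Open Problems}\label{sec:conclusions}

At a fixed sample size, the number of perturbations has no effect on the validity of SPS. On a growing record it does. Under Assumptions \ref{as:noise}--\ref{as:stab}, stopping at a prescribed accuracy costs at least order $m^{-2/3}$ in coverage when $\delta<\mu$, and an almost sure shape theorem needs more than order $\log\log n$ perturbations. Keeping the old signs is optimal in order for the first problem, and exactly optimal for the second.

We have not shown that the nested schedule also has the smallest constant in front of $m^{-2/3}$. Nor have we treated a burn-in of smaller order than $\varepsilon^{-2}$, or signs chosen with the help of the data. These questions remain open.

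\appendix
\section{Proofs}\label{app:proofs}

Assumptions \ref{as:noise}--\ref{as:stab} are in force throughout. The letter $C$ denotes constants that may change from line to line, $\|\cdot\|_k$ is the $L^k$ norm of a random variable, and $\Rightarrow$ is weak convergence. We write $r\triangleq m-q$, and omit the superscript of $\alpha^{(n)}$.

\subsection{Preliminary lemmas}
We use the following result of \cite[Lemma~3]{Care}. For nested signs, w.p.1, $R_{i,n}(\theta)$ converges uniformly on $\Theta_c$ to a deterministic, continuous, uniformly positive definite function $\bar R(\theta)$ with $\bar R(\theta^*)=R_*$.

On a small compact neighbourhood $\mathcal K\subset\mathbb C^d$ of $\Theta_c$, the poles of $1/A$ stay in a disc of radius less than one. Hence there is $\beta<1$ such that, uniformly for $\theta\in\mathcal K$,
\begin{equation}\label{eq:expansion}
\bar\varphi_{i,t}(\theta)=w_t+\sum_{s<t}\kappa_{t-s}\,\alpha_{i,s}\hat N_s(\theta),\qquad
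\|\kappa_j\|\le C\beta^j,\qquad \sum_{t\le n}\|w_t\|^4\le Cn .
\end{equation}
Here $w_t$ and $\kappa_j$ are deterministic vectors that depend on $\theta$, and the last bound follows from Young's convolution inequality. The same inequality gives $\sum_{t\le n}\E\|\varphi_t\|^4\le Cn$. By symmetry of the noise, $\{\bar\varphi_{i,t}(\theta^*)\}_{t\le n}$ has the law of $\{\varphi_t\}_{t\le n}$. Define
\[
M_{i,n}\triangleq\sigma^{-1}R_*^{-1/2}H_{i,n}(\theta^*),\qquad X_{i,n}\triangleq\|M_{i,n}\|^2/n\qquad(i\ge0),
\]
and, for $i\ge1$, with $\sup\emptyset=0$,
\begin{align*}
L^-_{i,n}&\triangleq\inf\{Z_{0,n}(\theta):\ \theta\notin\Theta_c\ \text{ or }\ Z_{0,n}(\theta)\ge Z_{i,n}(\theta)\},\\
L^+_{i,n}&\triangleq\sup\{Z_{0,n}(\theta):\ \theta\in\Theta_c\ \text{ and }\ Z_{0,n}(\theta)\le Z_{i,n}(\theta)\}.
\end{align*}
Let $L_n^-$, $L_n^+$ and $V_n$ be the $q$th largest of the $L^-_{i,n}$, the $L^+_{i,n}$ and the $X_{i,n}$, respectively, over $1\le i\le m-1$. Whatever the tie-breaking,
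\begin{equation}\label{eq:sandwich}
\{Z_{0,n}<L_n^-\}\subseteq\SPS_n\subseteq\{Z_{0,n}\le L_n^+\}.
\end{equation}

\begin{lemma}\label{le:radius}
For every sign schedule, w.p.1 and uniformly over $1\le i\le n$,
\[
L^\pm_{i,n}=(1+o(1))X_{i,n}+o(1),\qquad X_{i,n}=O(n^{0.2}).
\]
\end{lemma}

\begin{proof}
Condition on a noise realisation with $\sup_n\frac1n\sum_{t\le n}N_t^4<\infty$, and let $\E_\alpha$ denote the conditional expectation. Put $e_t=|\hat N_t(\theta)|$. Then $\sum_{t\le n}e_t^4\le Cn$ uniformly on $\mathcal K$.

Let $P(\theta)$ be an entry of $H_{i,n}(\theta)$ or of $n(R_{i,n}(\theta)-\E_\alpha R_{i,n}(\theta))$. By \eqref{eq:expansion}, it is a centred multilinear polynomial of degree at most two in the signs. The coefficient of $\alpha_{i,s}$ is at most $Ce_s\sum_{t=s}^n\beta^{t-s}\|w_t\|$ in modulus. That of $\alpha_{i,s}\alpha_{i,t}$, $s<t$, is at most $Ce_se_t\beta^{t-s}$. The Cauchy--Schwarz and Young inequalities give $\E_\alpha|P(\theta)|^2\le Cn$. Theorem~\ref{to:bonami} then gives $\E_\alpha|P(\theta)|^{32}\le Cn^{16}$.

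Since $P$ is holomorphic in $\theta$, we have $\sup_{\Theta_c}(|P|+\|\nabla P\|)\le C\int_{\mathcal K}|P|$. So this supremum exceeds $n^{0.6}$ with conditional probability $O(n^{-3.2})$. A union bound over $i\le n$ and the Borel--Cantelli lemma show that, w.p.1,
\begin{equation}\label{eq:sup}
\max_{1\le i\le n}\sup_{\Theta_c}\big(|P|+\|\nabla P\|\big)=O(n^{0.6}).
\end{equation}
No information on the joint law of different arrays was used.

The matrix $\E_\alpha R_{i,n}$ depends neither on $i$ nor on the schedule. By \eqref{eq:sup} for nested signs and the result quoted above, it tends to $\bar R$ uniformly on $\Theta_c$, w.p.1. Therefore, for every schedule, $R_{i,n}\to\bar R$ uniformly in $\theta\in\Theta_c$ and $i\le n$. In particular, $X_{i,n}$ and $\sup_{\Theta_c}Z_{i,n}$ are $O(n^{0.2})$.

The martingale $\sum_tt^{-0.6}\varphi_tN_t$ is bounded in $L^2$, so Kronecker's lemma gives $\hat\theta_n-\theta^*=O(n^{-0.4})$ w.p.1. Thus $\mathcal E_n(n^{0.3})$ lies within distance $O(n^{-0.35})$ of $\theta^*$, and eventually inside $\Theta_c$. On this ellipsoid, $R_{i,n}(\theta)\to R_*$ uniformly, and \eqref{eq:sup} gives $H_{i,n}(\theta)-H_{i,n}(\theta^*)=O(n^{0.25})$. Hence $Z_{i,n}(\theta)=(1+o(1))X_{i,n}+o(1)$ uniformly there.

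On the rest of $\Theta_c$ we eventually have $Z_{0,n}>Z_{i,n}$. On the ellipsoid, $Z_{0,n}$ takes every value in $[0,n^{0.3}]$. It follows that both $L^\pm_{i,n}$ lie between the infimum and the supremum of $Z_{i,n}$ over the ellipsoid.
\end{proof}

Put $\Delta_n\triangleq n\lambda_{\min}(R_*)(\diam\SPS_n)^2/(4\sigma^2)$. For fixed $m$, Lemma~\ref{le:radius}, \eqref{eq:sandwich} and $R_n\to R_*$ give, w.p.1,
\begin{equation}\label{eq:equiv}
L_n^-,\ L_n^+,\ \Delta_n=(1+o(1))V_n+o(1),\qquad Z_{0,n}(\theta^*)=(1+o(1))X_{0,n}.
\end{equation}
The stopping time \eqref{eq:tau} can be written as
\begin{equation}\label{eq:passage}
\tau=\tau(T)=\min\{n:\ n\ge T\max(\delta,\Delta_n)\}.
\end{equation}
It is nondecreasing in $T$, and it is finite w.p.1 because $\Delta_n=O(n^{0.2})$.

\begin{lemma}\label{le:bm}
Let the schedule be nested and $m$ be fixed.
\begin{enumerate}
\item[(a)] As $T\to\infty$, the processes $T^{-1/2}M_{i,\lfloor Tt\rfloor}$, $0\le i<m$, converge jointly to independent standard Brownian motions $W_0,\dots,W_{m-1}$.
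\item[(b)] For almost every noise realisation, $T^{-1/2}M_{1,\lfloor Tt\rfloor}\Rightarrow W_1(t)$ as a process, conditionally on that realisation.
\item[(c)] Let $n'/n\to1-u\in(0,1)$. Compute $M'_{i,n}$ with the same signs, after replacing the noise samples with $t>n'$ by independent copies. Then the pairs $n^{-1/2}(M_{i,n},M'_{i,n})$, $1\le i<m$, converge jointly to independent Gaussian pairs $(\xi_i,\xi_i')$, with standard marginals and $\E[\xi_i\xi_i'^\T]=(1-u)I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Theorem~\ref{to:fclt}. In the filtration generated by the noise and the signs up to time $t$, the $M_{i,t}$ are martingales. Their predictable covariances are $tR_*^{-1/2}R_{i,t}(\theta^*)R_*^{-1/2}=t(I+o(1))$, and their predictable cross-covariances vanish. The fourth moments of the first $t$ increments sum to $O(t)$. This proves (a).

For (c), add the resampled noise to the filtration. The increments of $M_i$ and $M_i'$ coincide up to time $n'$, and have zero conditional covariance afterwards.

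For (b), write $\bar\varphi_t=\bar\varphi_{1,t}(\theta^*)$. Given the noise, $H_{1,n}(\theta^*)$ is a martingale in the signs, with predictable covariance $\sum_{t\le n}N_t^2\bar\varphi_t\bar\varphi_t^\T$. Unconditionally, $\sum_tt^{-1}(N_t^2-\sigma^2)\bar\varphi_t\bar\varphi_t^\T$ is an $L^2$-bounded martingale, and $\sum_tt^{-2}N_t^4\|\bar\varphi_t\|^4$ has finite mean. By Kronecker's lemma, w.p.1,
\[
\frac1n\sum_{t\le n}N_t^2\bar\varphi_t\bar\varphi_t^\T\to\sigma^2R_*,\qquad \frac1{n^2}\sum_{t\le n}N_t^4\|\bar\varphi_t\|^4\to0 .
\]
By Fubini's theorem, the hypotheses of Theorem~\ref{to:fclt} hold conditionally on almost every noise realisation.
\end{proof}

At a single sample size, all schedules have the same law. So part (c) holds for every schedule, and so does $\Delta_n\Rightarrow Q(1)$. Let $G$ be the distribution function of $Q(1)$. Since $F(Q(1))$ is $\mathrm{Beta}(r,q)$ distributed,
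\begin{equation}\label{eq:beta}
\int_0^\infty f(y)(1-G(y))\,dy=\E[F(Q(1))]=1-q/m .
\end{equation}

\begin{lemma}\label{le:cross}
Let $\xi,\zeta$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $\gamma(y)\triangleq f(y)\sqrt{8y/\pi}$. As $s\downarrow0$, the probability that exactly one of $\|\xi\|^2$ and $\|\xi+\sqrt s\,\zeta\|^2$ is at most $y$ equals $\gamma(y)\sqrt s+O(s^{3/4})$, locally uniformly in $y>0$.
\end{lemma}

\begin{proof}
Let $\zeta_1$ be the component of $\zeta$ along $\xi$. It is standard normal, and $(\zeta_1,\|\zeta\|)$ is independent of $\|\xi\|$. The event $\|\zeta\|>s^{-1/8}$ has probability $O(s)$. Outside it, for small $s$, the inequality $\|\xi+\sqrt s\,\zeta\|^2\le y$ reads $\|\xi\|\le\sqrt y-\sqrt s\,\zeta_1+O(s^{3/4})$. The density of $\|\xi\|$ is smooth near $\sqrt y$, where it equals $2\sqrt yf(y)$. Finally, $\E|\zeta_1|=\sqrt{2/\pi}$.
\end{proof}

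\subsection{Proof of Theorem \ref{th:lower}}

\subsubsection{Outline of the proof}
Since $D$ is defined by a lower limit, it suffices to bound the coverage averaged over $T\in[T_0,2T_0]$, along some sequence $T_0\to\infty$. We first show that the reference sum is asymptotically independent of the stopping time and of a bound $\Lambda$ on the final level. We then compare the law of $\Lambda$ with $G$, using only two sample sizes. The last step estimates the resulting gap.

\subsubsection{Proof}
Let $T$ be uniform on $[T_0,2T_0]$ and independent of everything else. Put $n_0=\lceil\delta T\rceil$ and
\[
\Lambda\triangleq\tau/T-(n_0/T-\Delta_{n_0})_+ .
\]
Thus $\Lambda=\Delta_{n_0}$ if $\tau=n_0$, and $\Lambda=\tau/T$ otherwise. In both cases $\Delta_\tau\le\Lambda\le\tau/T$. For $y>\delta$, looking at time $\lfloor yT\rfloor$ alone shows that $\limsup\Prob\{\tau>yT\}\le1-G(y)$. So $\tau/T_0$ and $\Lambda$ are tight. The process $M_{0}$ involves no signs, and Lemma~\ref{le:bm}(a) applies to it. Along a subsequence, we therefore have
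\begin{equation}\label{eq:subseq}
\big(T_0^{-1/2}M_{0,\lfloor T_0\,\cdot\rfloor},\ \tau/T_0,\ \Lambda\big)\Rightarrow(W_0,\tau_\infty,\Lambda_\infty),\qquad \tau_\infty\ge\delta .
\end{equation}

\paragraph{Step 1: $W_0$ is independent of $(\tau_\infty,\Lambda_\infty)$.}
Let $E$ be the event that the first process in \eqref{eq:subseq} lies in given nonempty open boxes at finitely many given positive times. Its probability has a positive limit. Take $b$ larger than all these times.

By Theorem~\ref{to:marton}, there is a noise sequence $N'$ with the law of $N$ given $E$, such that the set $\mathcal D=\{t\le bT_0:N_t\ne N'_t\}$ has expected size $O(\sqrt{T_0})$. We take the pair $(N,N')$ independent of the schedule and of $T$. Primes denote quantities computed from $N'$. Since $\Prob(E)$ is bounded below, every event whose probability tends to one for $N$ has the same property for $N'$.

Let $v_t=|N_t|+|N'_t|$, and let all sums run over indices at most $bT_0$. Given $(N,N')$, the difference $M_{i,n}-M'_{i,n}$ is a centred polynomial of degree at most two in $\alpha^{(n)}$. By \eqref{eq:expansion}, for all $n\le bT_0$ and $i\ge1$, its conditional second moment is at most
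\begin{align*}
C\sum_{t\in\mathcal D}v_t^2\Big(\|w_t\|^2+\sum_s\beta^{|t-s|}v_s^2\Big)
&\le C|\mathcal D|^{1/4}\Big(\sum_tv_t^8\Big)^{1/4}\Big(\sum_t(\|w_t\|^4+v_t^4)\Big)^{1/2}\\
&=O_{\Prob}(T_0^{7/8}),
\end{align*}
by the H\"older and Young inequalities. By Theorem~\ref{to:bonami} with $k=32$, the conditional probability that $\|M_{i,n}-M'_{i,n}\|>\eta\sqrt{T_0}$ is $O_{\Prob}(T_0^{-2})$, uniformly in $n$, for each $\eta>0$. A union bound gives
\[
\max_{1\le i<m}\ \max_{n\le bT_0}\|M_{i,n}-M'_{i,n}\|=o_{\Prob}(\sqrt{T_0}).
\]
Together with \eqref{eq:equiv}, this shows that $\Delta_{n_0}-\Delta'_{n_0}\to0$ in probability, provided $b>2\delta$. It also shows that, for each $\eta\in(0,\frac12)$, with probability tending to one,
\[
1-\eta\le\frac{\max(\delta,\Delta'_n)}{\max(\delta,\Delta_n)}\le1+\eta\qquad\text{for all }\delta T_0\le n\le bT_0 .
\]
On this event, \eqref{eq:passage} places both $\tau(T)\wedge bT_0$ and $\tau'(T)\wedge bT_0$ between $\tau((1-\eta)T)\wedge bT_0$ and $\tau((1+\eta)T)\wedge bT_0$. The function $\tau(\cdot)\wedge bT_0$ is monotone and bounded by $bT_0$. So the gap between these two bounds, averaged over $T$, is at most $C\eta bT_0$.

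Now let $\eta\downarrow0$, and then $b\uparrow\infty$, using tightness. We conclude that $(\tau/T_0,\Lambda)$ has the same limit law with and without conditioning on $E$. The events of this form generate the $\sigma$-algebra of $W_0$, which proves the claim.

It follows that $\|W_0(\tau_\infty)\|^2/\tau_\infty$ is $\chi^2_d$ distributed and independent of $\Lambda_\infty$. By \eqref{eq:sandwich} and \eqref{eq:equiv}, the event $\theta^*\in\SPS_\tau$ implies $X_{0,\tau}\le\Lambda+o_{\Prob}(1)$. So the averaged coverage is asymptotically at most $\E[F(\Lambda_\infty)]$ along the subsequence. With \eqref{eq:beta}, this gives
\begin{equation}\label{eq:Dlower}
D\ge\int_0^\infty f(y)\big(\Prob\{\Lambda_\infty\le y\}-G(y)\big)\,dy .
\end{equation}

\paragraph{Step 2: two opportunities to stop.}
By the portmanteau theorem, $\Prob\{\Lambda_\infty\le y\}\ge\limsup\Prob\{\Lambda\le y\}$. If $y<\delta$, then $\Delta_{n_0}\le y$ implies $\Lambda\le y$. If $y>\delta$, put $n=\lfloor yT\rfloor$; for large $T_0$, the event $\mathcal B=\{\Delta_n\le n/T\}$ implies $\Lambda\le y$. Both events have limiting probability $G(y)$. So the integrand in \eqref{eq:Dlower} is nonnegative almost everywhere.

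Next, take $u\in(0,1)$ with $(1-u)y>\delta$. Put $n'=\lfloor(1-u)yT\rfloor$ and $\mathcal A=\{\Delta_{n'}\le n'/T\}$. This event also implies $\Lambda\le y$, and its probability tends to $G((1-u)y)$.

Let $\mathcal B'$ be the event $\mathcal B$ recomputed after resampling the noise beyond time $n'$, with the schedule unchanged. The event $\mathcal A$ does not depend on that part of the noise. Hence $(\one_{\mathcal A},\one_{\mathcal B})$ and $(\one_{\mathcal A},\one_{\mathcal B'})$ have the same law, and $\Prob(\mathcal B\triangle\mathcal B')\le2\Prob(\mathcal A\triangle\mathcal B)$. Therefore
\[
\Prob(\mathcal A\cup\mathcal B)=\tfrac12\big(\Prob(\mathcal A)+\Prob(\mathcal B)+\Prob(\mathcal A\triangle\mathcal B)\big)
\ge\tfrac12\big(\Prob(\mathcal A)+\Prob(\mathcal B)\big)+\tfrac14\Prob(\mathcal B\triangle\mathcal B').
\]
By Lemma~\ref{le:bm}(c), $\Prob(\mathcal B\triangle\mathcal B')\to\omega(y,u)$. Here $\omega(y,u)$ is the probability that exactly one of the two counts $\#\{i:\|\xi_i\|^2\le y\}$ and $\#\{i:\|\xi'_i\|^2\le y\}$ is at least $r$. Thus
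\begin{equation}\label{eq:gap}
\Prob\{\Lambda_\infty\le y\}-G(y)\ge\tfrac14\,\omega(y,u)-\tfrac12\big(G(y)-G((1-u)y)\big).
\end{equation}
The right-hand side depends neither on the schedule nor on the system, except through $d$.

\paragraph{Step 3: the size of the gap.}
Call an index $i$ \emph{discordant} if exactly one of $\|\xi_i\|^2$ and $\|\xi_i'\|^2$ is at most $y$. Let $\varpi$ be the probability of this event. We can write $\xi_i'=(1-u)(\xi_i+\sqrt s\,\zeta)$ with $s=(1-u)^{-2}-1$. Removing the factor $1-u$ changes $\varpi$ by $O(u)$. Lemma~\ref{le:cross} then gives $\varpi\sim\gamma(y)\sqrt{2u}$ as $u\downarrow0$, locally uniformly in $y$.

For part (a), let $y\in[2\delta,3\delta]$. Consider the event that index $1$ is discordant, that $r-1$ further indices have both squared norms at most $y$, and that the remaining $q-1$ have both above $y$. For small $u$, its probability is at least a positive multiple of $\sqrt u$, and so is $\omega(y,u)$. The last term of \eqref{eq:gap} is $O(u)$. Fixing a small $u$ and using \eqref{eq:Dlower} proves (a).

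For part (b), let $|y-\mu|\le m^{-1/2}$ and $u=am^{-2/3}$, where $a>0$ is chosen below. Let $J_1$ and $J_2$ count the discordant indices of the two kinds, each of which has probability $\varpi/2$. Let $J_0$ count the indices with both squared norms at most $y$. Then
\[
\omega(y,u)=\Prob\{r-\max(J_1,J_2)\le J_0<r-\min(J_1,J_2)\}.
\]
We have $m\varpi\to\infty$ and $\varpi\to0$. By the central limit theorem and Chebyshev's inequality, for large $m$, the following event has probability at least $1/4$:
\[
|J_1-J_2|\ge\sqrt{m\varpi},\qquad |J_1-m\varpi/2|\le\sqrt m,\qquad |J_2-m\varpi/2|\le\sqrt m .
\]
Given such $J_1$ and $J_2$, the count $J_0$ is binomial, with $m-1-J_1-J_2$ trials and success probability $(F(y)-\varpi/2)/(1-\varpi)\to p$. Its mean is $r-m\varpi/2+O(\sqrt m)$. Each of the $|J_1-J_2|$ admissible values of $J_0$ is within $O(\sqrt m)$ of this mean. By the de Moivre--Laplace local limit theorem, each has probability at least a constant times $m^{-1/2}$. Hence, for large $m$,
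\[
\omega(y,u)\ge c_2\,u^{1/4}=c_2\,a^{1/4}m^{-1/6},
\]
where $c_2>0$ depends only on $d$ and $p$.

The $\mathrm{Beta}(r,q)$ density is $O(\sqrt m)$. So $G(y)-G((1-u)y)\le c_3\,a\,m^{-1/6}$, where $c_3$ also depends only on $d$ and $p$. Choose $a$ so small that $c_2a^{1/4}>2c_3a$. Then \eqref{eq:gap} is at least a positive multiple of $m^{-1/6}$ on an interval of length $2m^{-1/2}$ around $\mu$. Inserting this into \eqref{eq:Dlower} proves (b). \qed

\subsection{Proof of Theorem \ref{th:nested}}

\subsubsection{Proof of formula \eqref{eq:formula}}
Now $T$ is deterministic. By Lemma~\ref{le:bm}(a) and \eqref{eq:equiv}, the processes $\Delta_{\lfloor Tt\rfloor}$ and $L^\pm_{\lfloor Tt\rfloor}$ converge to $Q(t)/t$ on compact subsets of $(0,\infty)$. Jointly, $Z_{0,\lfloor Tt\rfloor}(\theta^*)$ converges to the independent process $\|W_0(t)\|^2/t$. Put
\[
\tau_\infty=\inf\{t\ge\delta:\ Q(t)\le t^2\},\qquad\Lambda_\infty=Q(\tau_\infty)/\tau_\infty .
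\]
The time $\tau_\infty$ is finite, because $Q(t)/t^2\to0$.

At time $\tau_\infty$, some $r$ of the Brownian motions lie in the closed ball of radius $\tau_\infty$. The conditional probability that all of them lie in its interior at time $\tau_\infty+h$ has lower limit at least $2^{-r}$ as $h\downarrow0$. By the strong Markov property and Blumenthal's zero-one law, w.p.1 we have $Q(t)<t^2$ at times $t>\tau_\infty$ arbitrarily close to $\tau_\infty$. The first-passage functional is therefore continuous at almost every limit path, and $\tau/T\Rightarrow\tau_\infty$ jointly with the processes above. By \eqref{eq:sandwich}, the coverage tends to
\[
\E[F(\Lambda_\infty)]=\int_0^\infty f(y)\,\Prob\{\Lambda_\infty>y\}\,dy .
\]

For $y<\delta$ we have $\Prob\{\Lambda_\infty\le y\}=G(y)$. For $y\ge\delta$, the event $\Lambda_\infty\le y$ says that $Q(t)\le t^2$ for some $t\in[\delta,y]$. By time inversion, the processes $v\mapsto vW_i(y/v)/\sqrt y$ are again independent standard Brownian motions. At $v=y/t$, their $q$th largest squared norm is $yQ(t)/t^2$. Hence
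\[
\Prob\{\Lambda_\infty\le y\}=\Prob\Big\{\min_{1\le v\le y/\delta}Q(v)\le y\Big\}.
\]
Subtracting $G(y)$ and using \eqref{eq:beta} gives \eqref{eq:formula}.

\subsubsection{Proof of the limit \eqref{eq:constant}}
Let $K_y(u)\triangleq\#\{1\le i<m:\|W_i(1+u)\|^2\le y\}$. The event in \eqref{eq:formula} is
\begin{equation}\label{eq:event}
K_y(0)<r\le\max_{0\le u\le y/\delta-1}K_y(u).
\end{equation}
Put $\mathcal Y=[\mu-m^{-2/5},\mu+m^{-2/5}]$, $u_1=(\mu/\delta-1)/2$ and $u_2=2\mu/\delta$. For large $m$, we have $u_1\le y/\delta-1\le u_2$ on $\mathcal Y$. Define
\[
\Xi^-\triangleq\inf_{y\in\mathcal Y}\sup_{0\le u\le u_1}\big(K_y(u)-K_y(0)\big),\qquad
\Xi^+\triangleq\sup_{y\in\mathcal Y}\sup_{0\le u\le u_2}\big(K_y(u)-K_y(0)\big).
\]
We find the asymptotics of $\E[\Xi^\pm]$, and then show that $D$ is close to $\E[\Xi^\pm]/m$.

\paragraph{Step 1: a moment bound.}
The difference $K_y(u)-K_y(0)$ is a sum of $m-1$ independent copies of
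\[
g_{y,u}=\one\{\|W_1(1+u)\|^2\le y\}-\one\{\|W_1(1)\|^2\le y\}.
\]
Consider a time interval of length $h$ in $[1,\infty)$, and a subinterval of $\mathcal Y$ of length $h'$. The process $\|W_1\|^2$ visits the latter during the former with probability at most $C(h'+\sqrt h)$. Indeed, $\|W_1\|$ has a bounded density at the starting time, and it is independent of the subsequent maximal displacement, whose mean is $C\sqrt h$.

Let $m^{-2/3}\le h\le2u_2$, so that $\mathcal Y$ has length at most $2\sqrt h$. The functions $g_{y,u}$ with $y\in\mathcal Y$ and $u\le h$ all vanish outside one event of probability at most $C\sqrt h$. For $\eta\in(0,1]$, divide $[0,h]$ into intervals of length at most $\eta^4h$, and $\mathcal Y$ into intervals of length at most $\eta^2\sqrt h$. There are $O(\eta^{-6})$ resulting cells. The infimum and the supremum of $g_{y,u}$ over a cell differ with probability at most $C\eta^2\sqrt h$. So they form a bracket of $L^2$ size $C\eta h^{1/4}$.

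Let $S_j$ be the supremum of $|K_y(u)-K_y(0)-(m-1)\E g_{y,u}|$ over $y\in\mathcal Y$ and $u\le2^jm^{-2/3}$, for those $j\ge0$ with $2^jm^{-2/3}\le2u_2$. Theorem~\ref{to:bracket}(a) gives
\begin{equation}\label{eq:Sj}
\|S_j\|_8\le C\,2^{j/4}m^{1/3}.
\end{equation}
There is $c_4>0$ such that $(m-1)\E g_{y,u}=(m-1)(F(y/(1+u))-F(y))\le-2c_4mu$ for $y\in\mathcal Y$ and $u\le u_2$. Therefore
\[
\Xi^+\le S_0+\sum_{j\ge1}\big(S_j-c_42^jm^{1/3}\big)_+\le S_0+\sum_{j\ge1}\frac{S_j^2}{c_42^jm^{1/3}},
\]
and \eqref{eq:Sj} yields
\begin{equation}\label{eq:Xi}
\|\Xi^+\|_4\le Cm^{1/3}.
\end{equation}
The same decomposition and Markov's inequality give
\begin{equation}\label{eq:local}
\Prob\{K_y(u)>K_y(0)\text{ for some }y\in\mathcal Y,\ 2^km^{-2/3}<u\le u_2\}\le C2^{-3k/4}.
\end{equation}

\paragraph{Step 2: the local limit.}
Write $y=\mu+zm^{-2/5}$ and $u=vm^{-2/3}$, with $(z,v)\in[-1,1]\times[0,2^k]$. Replacing $y$ by $\mu$ changes $g_{y,u}$ with probability $O(m^{-2/5})=o(m^{-1/3})$. By Lemma~\ref{le:cross} and Brownian scaling, uniformly in the indices,
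\[
m^{1/3}\,\E[(g_{y,u}-g_{y',u'})^2]\to\gamma(\mu)|v-v'|^{1/2},\qquad m^{2/3}\,\E g_{y,u}\to-\mu f(\mu)v .
\]
Also, $g_{y,0}=0$. With the brackets of Step 1, Theorem~\ref{to:bracket}(b) applies to the functions $m^{1/6}g_{y,u}$. It gives, in the uniform topology,
\[
m^{-1/3}\big(K_y(u)-K_y(0)\big)\Rightarrow\sqrt{\gamma(\mu)}\,B_{1/4}(v)-\mu f(\mu)v .
\]
The limit does not depend on $z$. Letting $k\to\infty$ and using \eqref{eq:local}, we see that both $m^{-1/3}\Xi^\pm$ converge in law to the supremum of this process over $v\ge0$. By \eqref{eq:Xi}, the means converge too, and the limit is finite. Self-similarity of $B_{1/4}$ gives
\begin{equation}\label{eq:mean}
m^{-1/3}\,\E[\Xi^\pm]\to\Big(\frac{\gamma(\mu)^2}{\mu f(\mu)}\Big)^{1/3}\E\Big[\sup_{v\ge0}\big(B_{1/4}(v)-v\big)\Big].
\end{equation}
Since $\gamma(\mu)^2/(\mu f(\mu))=8f(\mu)/\pi$, this is the constant in \eqref{eq:constant}. It is positive, because the supremum is at least $(B_{1/4}(1)-1)_+$.

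\paragraph{Step 3: from counts to coverage.}
Values of $y$ to the right of $\mathcal Y$ contribute at most $\Prob\{Q(1)>\mu+m^{-2/5}\}$ to \eqref{eq:formula}. By Hoeffding's inequality, this is smaller than any power of $1/m$.

Let $y_-$ be the left endpoint of $\mathcal Y$. Values of $y$ below it contribute at most $\Prob\{K_{y_-}(0)+\Xi^+\ge r\}$. The difference $r-\E K_{y_-}(0)$ is at least a positive multiple of $m^{3/5}$. By Hoeffding's inequality and \eqref{eq:Xi}, this probability is $O(m^{4/3-12/5})=o(m^{-2/3})$.

For $y\in\mathcal Y$, the event \eqref{eq:event} contains $\{r-\Xi^-\le K_y(0)<r\}$ and is contained in $\{r-\Xi^+\le K_y(0)<r\}$. Let $\chi_{(1)}<\dots<\chi_{(m-1)}$ be the ordered values of the uniform variables $F(\|W_i(1)\|^2)$. Then
\[
\{y:\ r-j\le K_y(0)<r\}=\{y:\ \chi_{(r-j)}\le F(y)<\chi_{(r)}\}.
\]
The $F$-measure of this set is $\mathrm{Beta}(j,m-j)$ distributed. Its mean is $j/m$, and its centred $L^k$ norm is at most $C_k\sqrt j/m$ for every $k$. The same bound applies to $\chi_{(r)}$, with $j=r$. So, outside an event of probability $O(1/m)$, all these sets with $j\le\sqrt m$ lie in $\mathcal Y$ and have $F$-measure within $m^{-0.7}$ of $j/m$.

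By \eqref{eq:Xi}, the event $\Xi^+>\sqrt m$ has probability $O(m^{-2/3})$. It contributes $o(m^{-2/3})$ to the integral over $\mathcal Y$, since the $F$-measure of $\mathcal Y$ tends to zero. Again by \eqref{eq:Xi}, the two exceptional events contribute $o(m^{1/3})$ to $\E[\Xi^\pm]$. Fubini's theorem now gives
\[
\E[\Xi^-]/m-o(m^{-2/3})\le D\le\E[\Xi^+]/m+o(m^{-2/3}),
\]
and \eqref{eq:mean} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:shape}}
By \eqref{eq:sandwich}, we have $L_n^-\le\rho_n\le L_n^+$ as soon as $R_n\succ0$.

\subsubsection{The lower bounds (a) and (b)}
We apply the second moment method to many widely spaced sample sizes.

In case (b), fix $x\in(\mu,x_c)$, and choose $c'>c$ and $\mathcal I'>\mathcal I(x)$ with $c'\mathcal I'<1$. In case (a), fix any $x>0$, and take $m_n=m$, $c'=1$ and $\mathcal I'=1/2$. In both cases, there are arbitrarily large $\nu$ such that $m_\nu\le c'\ell$, where $\ell\triangleq\log\log\nu$. For such $\nu$, choose
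\[
\sqrt\nu\le n_1<\dots<n_{k^*}\le\nu,\qquad n_{k+1}/n_k\ge e^{\ell^2},\qquad e^\ell/(3\ell^2)\le k^*\le e^\ell .
\]
By monotonicity, $m_{n_k}\le c'\ell$ for all $k$. Let $\mathbf M_k$ be the vector obtained by stacking $n_k^{-1/2}M_{i,n_k}$ for $1\le i<m_{n_k}$.

\paragraph{Step 1: Gaussian approximation of pairs.}
Fix $k<l$. Use the filtration in which the entire schedule is known at time $0$ and $N_t$ is revealed at time $t$. Then $(\mathbf M_k,\mathbf M_l)$ is the final value of a martingale. Up to multiplication on both sides by $R_*^{-1/2}$, the blocks of its predictable covariance are
\[
\frac1{\sqrt{nn'}}\sum_{t\le n\wedge n'}\alpha^{(n)}_{i,t}\alpha^{(n')}_{j,t}\,\bar\varphi^{(n)}_{i,t}(\theta^*)\,\bar\varphi^{(n')}_{j,t}(\theta^*)^\T,\qquad n,n'\in\{n_k,n_l\}.
\]
There are three cases.
\begin{itemize}
\item If $n\ne n'$, the sum has $n_k$ terms, so the block has $L^2$ norm $O(\sqrt{n_k/n_l})$.
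\item If $n=n'$ and $i\ne j$, the terms are orthogonal in $L^2$, so the norm is $O(n^{-1/2})$.
\item If $n=n'$ and $i=j$, the block has the law of $R_n$. Expanding $\varphi_t$ as in \eqref{eq:expansion} shows that the entries of $nR_n$ have variance $O(n)$. So the block is within $O(n^{-1/2})$ of $\E R_n$ in $L^2$. It also follows that $\E R_n\to R_*$.
\end{itemize}
Let $\Sigma$ be the block-diagonal matrix whose blocks are the corresponding $R_*^{-1/2}\E[R_n]R_*^{-1/2}$. They tend to $I$.

For $\lambda\ne0$, consider the scalar martingale with final value $\lambda^\T(\mathbf M_k,\mathbf M_l)/\sqrt{\lambda^\T\Sigma\lambda}$. The dimension is $O(\ell)$. So the mean square distance of its predictable variation from $1$, and the sum of the fourth moments of its increments, are both at most $C\ell^Ce^{-\ell^2}$. By Theorem~\ref{to:hb}, for large $\nu$, its distribution function is uniformly within $e^{-\ell^2/6}$ of the standard normal one. Both laws have second moment at most $2$, so the integral of the absolute difference of their distribution functions is at most $Ce^{-\ell^2/12}$. Hence
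\begin{equation}\label{eq:cf}
\Big|\E\,e^{\mathrm i\lambda^\T(\mathbf M_k,\mathbf M_l)}-e^{-\lambda^\T\Sigma\lambda/2}\Big|\le C\|\lambda\|\,e^{-\ell^2/12}\qquad\text{for all }\lambda .
\end{equation}

\paragraph{Step 2: the second moment method.}
Choose smooth, compactly supported functions $\psi_-,\psi_+:\mathbb R^d\to[0,1]$, with supports in $\{\|z\|^2<x\}$ and $\{\|z\|^2>x\}$, respectively. Their standard Gaussian means can be made as close as we like to $F(x)$ and $1-F(x)$. With $m$ and $q$ taking their values at $n_k$, define
\[
\Psi_k\triangleq\sum_{\mathcal S\subset\{1,\dots,m-1\},\ |\mathcal S|=q}\ \prod_{i\in\mathcal S}\psi_+\Big(\frac{M_{i,n_k}}{\sqrt{n_k}}\Big)\prod_{i\notin\mathcal S}\psi_-\Big(\frac{M_{i,n_k}}{\sqrt{n_k}}\Big).
\]
At most one term is nonzero. So $0\le\Psi_k\le1$, and $\Psi_k>0$ implies $V_{n_k}>x$.

As functions of the stacked vectors, $\Psi_k$ and $\Psi_k\Psi_l$ are sums of $e^{O(\ell)}$ tensor products of $O(\ell)$ fixed test functions. The moduli of their Fourier transforms, multiplied by $\|\lambda\|$, thus have integral $e^{O(\ell)}$. By Fourier inversion and \eqref{eq:cf}, for large $\nu$, their expectations are within $e^{-\ell^2/13}$ of the values under the Gaussian law with covariance $\Sigma$.

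Under that law, all blocks are independent. Therefore $|\operatorname{Cov}(\Psi_k,\Psi_l)|\le3e^{-\ell^2/13}$. The Gaussian mean of $\Psi_k$ is $\binom{m-1}{q}a_+^qa_-^{m-1-q}$, where $a_\pm$ tend to the standard Gaussian means of $\psi_\pm$. In case (a), this is bounded away from zero. In case (b), by Stirling's formula, it is at least $e^{-m\mathcal I'}$ for large $\nu$, if $\psi_\pm$ were chosen close enough to the indicators. In both cases, $\E\Psi_k\ge\frac12e^{-c'\mathcal I'\ell}$ for large $\nu$.

It follows that $\sum_k\E\Psi_k\to\infty$ and $\operatorname{Var}(\sum_k\Psi_k)\le\sum_k\E\Psi_k+o(1)$. By Chebyshev's inequality, some $\Psi_k$ is positive with probability tending to one. Since $n_k\ge\sqrt\nu\to\infty$, w.p.1 there are infinitely many $n$ with $m_n\le n$ and $V_n>x$. Along them, Lemma~\ref{le:radius} gives $\rho_n\ge L_n^-\ge x-o(1)$. Letting $x$ increase proves (a) and (b).

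\subsubsection{The nested schedule (c)}
If $c=0$, the claim follows from (b). Let $c>0$, and fix $x>x'>x_c$. Choose $b>1$ so close to $1$ that
\[
\Prob\Big\{\max_{1\le t\le b}\|W_1(t)\|^2/t\ge x\Big\}<1-F(x').
\]
Let $E_{i,k}$ be the event that $L^+_{i,n}>x$ for some $n\in[b^k,b^{k+1})$. We condition on the noise. For each $k$, the events $E_{1,k},E_{2,k},\dots$ are then independent and equally likely. By Lemmas~\ref{le:radius} and~\ref{le:bm}(b), for almost every noise realisation, their probability is below $1-F(x')$ for all large $k$.

Choose $c'<c$ and $\mathcal I'<\mathcal I(x')$ with $c'\mathcal I'>1$. For large $k$, every $n\ge b^k$ has $m_n\ge c'\log k$. Suppose that $L_n^+>x$ for some $n\in[b^k,b^{k+1})$. Then, for some $m\ge c'\log k$, at least $q_m$ of the events $E_{1,k},\dots,E_{m-1,k}$ occur. By Chernoff's bound, for large $k$, this has conditional probability at most
\[
\sum_{m\ge c'\log k}e^{-m\mathcal I'}=O(k^{-c'\mathcal I'}).
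\]
This is summable in $k$, so $\limsup_nL_n^+\le x$ w.p.1. Letting $x\downarrow x_c$ and using (b) settles the case $c<\infty$.

For $c=\infty$, it remains to show that $\liminf_nL_n^-\ge\mu$. Fix $0<x<x'<\mu$, and let $E_{i,k}$ now be the event that $L^-_{i,n}<x$ for some $n\in[b^k,b^{k+1})$. For $b$ close to $1$, its conditional probability is eventually below $F(x')<p$. The inequality $L_n^-<x$ requires at least $m_n-q_{m_n}$ of the first $m_n-1$ such events. For a given value $m$ of $m_n$, this has probability exponentially small in $m$. Since $c'$ may now be arbitrarily large, the same summation applies. The two inclusions then follow from \eqref{eq:sandwich}. \qed

\subsection{Proof of \eqref{eq:fresh}}\label{app:fresh}
Let $n_0=\lceil\delta T\rceil$ and fix $k$. Given the noise, $V_{n_0},\dots,V_{n_0+k-1}$ are independent, and by Lemma~\ref{le:bm}(b) each converges in law to $Q(1)$. With \eqref{eq:equiv}, this gives $\Prob\{\tau\ge n_0+k\}\to(1-G(\delta))^k$. Hence $\tau/T\to\delta$ in probability. The event $\theta^*\in\SPS_\tau$ then implies $X_{0,\tau}\le\delta+o_{\Prob}(1)$, while $X_{0,\tau}\Rightarrow\chi^2_d$ by Lemma~\ref{le:bm}(a). \qed

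\section{Theoretical Tools Used in the Proofs}\label{app:tools}

\begin{theorem}[Bonami; {\cite[Theorem 9.21]{ODonnell}}]\label{to:bonami}
If $P$ is a real polynomial of degree at most two in i.i.d.\ random signs, then $\|P\|_k\le(k-1)\|P\|_2$ for every $k\ge2$.
\end{theorem}

\begin{theorem}[Marton \cite{Marton}; see {\cite[Chapter 8]{BLM}}]\label{to:marton}
Let $N_1,\dots,N_n$ be independent real random variables, and let $E$ be an event of positive probability determined by them. They can be coupled with a vector $(N'_1,\dots,N'_n)$ having their conditional law given $E$, so that
\[
\E\,\#\{t:N_t\ne N'_t\}\le\sqrt{\tfrac n2\log(1/\Prob(E))}.
\]
\end{theorem}

\begin{theorem}[Martingale invariance principle; {\cite[Theorem VIII.3.33]{JS}}]\label{to:fclt}
For each $T$, let $\xi_{T,1},\xi_{T,2},\dots$ be vector martingale differences, and let $\E_{k-1}$ denote expectation given the past. Suppose that, for every $t$, in probability as $T\to\infty$,
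\[
\sum_{k\le Tt}\E_{k-1}[\xi_{T,k}\xi_{T,k}^\T]\to\Gamma(t),\qquad\sum_{k\le Tt}\E_{k-1}\|\xi_{T,k}\|^4\to0,
\]
where $\Gamma$ is deterministic and continuous. Then $\sum_{k\le Tt}\xi_{T,k}$ converges weakly, as a process, to the continuous centred Gaussian process with independent increments and covariance $\Gamma(t)$.
\end{theorem}

\begin{theorem}[Heyde and Brown \cite{HeydeBrown}; Haeusler \cite{Haeusler}]\label{to:hb}
For real martingale differences $\xi_1,\dots,\xi_n$, the distribution function of $\sum_k\xi_k$ differs from the standard normal one by at most
\[
C\Big(\sum_k\E[\xi_k^4]+\E\Big[\Big(\sum_k\E_{k-1}[\xi_k^2]-1\Big)^2\Big]\Big)^{1/5},
\]
where $C$ is an absolute constant.
\end{theorem}

A \emph{bracket of size $\eta$} is the set of functions lying between two given functions whose $L^2$ distance is at most $\eta$. Part (a) below is a special case of \cite[Theorems 2.14.2 and 2.14.5]{vdVW}, and part (b) of \cite[Theorem 19.28]{vdV}.

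\begin{theorem}[Bracketing]\label{to:bracket}
Let $\omega_1,\omega_2,\dots$ be i.i.d.\ random elements.
\begin{enumerate}
\item[(a)] Let the functions in a class $\mathcal G$ be bounded by $1$ in modulus and vanish outside one event of probability at most $a^2$, where $ka^2\ge1$. Suppose that, for each $\eta\in(0,1]$, $\mathcal G$ is covered by $C_0\eta^{-6}$ brackets of size $\eta a$. Then, with $C$ depending only on $C_0$,
\[
\Big\|\sup_{g\in\mathcal G}\Big|\sum_{i\le k}\big(g(\omega_i)-\E g\big)\Big|\Big\|_8\le Ca\sqrt k .
\]
\item[(b)] Let $g_{k,s}$ be functions indexed by $s$ in a compact rectangle, whose envelopes have bounded second moments and supremum $o(\sqrt k)$. Suppose that each class $\{g_{k,s}\}_s$ is covered by $C_0\eta^{-6}$ brackets of size $\eta$, for each $\eta\in(0,1]$. Suppose also that $\sup_{\|s-s'\|<\eta_k}\E[(g_{k,s}-g_{k,s'})^2]\to0$ whenever $\eta_k\to0$, and that the covariances converge. Then $k^{-1/2}\sum_{i\le k}(g_{k,s}(\omega_i)-\E g_{k,s})$ converges weakly, in the uniform topology, to a tight centred Gaussian process with the limiting covariance.
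\end{enumerate}
\end{theorem}

\end{document}
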